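# A Short Convergence Proof for Partially Updated Distributed Stochastic Subgradient Descent

Claude

*Autonomous unpublished manuscript*

***Abstract*—Partially Updated Stochastic Subgradient Descent (PUSSD), due to Shi and Eryilmaz, lets each processor of a randomly connected network skip its subgradient step at random. We give a short, self-contained proof of its main convergence theorem, including the stated constants. One round of the method is shown to satisfy the basic inequality of centralized subgradient descent, and the theorem follows by summation. The proof needs no matrix products, spectral gap, projection-error estimate or recursion for the consensus error. It covers arbitrary positive stepsizes, controls the worst processor, and replaces a constant exponential in the network size by a polynomial one. The same inequality gives the strongly convex rate and covers the variant with reduced communication.**

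## I. Introduction

In distributed stochastic optimization, $n$ processors minimize an average $f=\frac1n\sum_i f_i$ of convex functions. Processor $i$ sees only noisy subgradients of $f_i$ and exchanges values only with its neighbors. Training on partitioned data and estimation in sensor networks are standard examples.

Shi and Eryilmaz [1] consider processors that also have other work to do. In their algorithm, PUSSD, each processor takes a subgradient step only with probability $p$. Their main result [1, Theorem 1] gives an $O(1/\sqrt K)$ error after $K$ iterations for nonsmooth constrained problems with random weights, and convergence for diminishing stepsizes.

Their proof follows the network average and estimates the errors caused by projection. It then expands the disagreement between processors in products of random matrices, imports a mixing theorem from [2], and bounds a convolution of the stepsizes. We show that all of these steps can be omitted. Disagreement costs an amount *linear* in its size during computation, and yields a *quadratic* gain during communication in the same round. Completing a square therefore eliminates it.

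The contributions are the following.

- We prove [1, Theorem 1], in a stronger form, from a single one-round inequality. The statement is in Section III and the proof is in Appendix A. No external convergence or mixing result is used.
- The same inequality gives the strongly convex rate (Section III) and handles weights that depend on which processors are active (Section IV).
- For completeness, we also recover the last-iterate bound of [1] for smooth functions, under the hypotheses used in its original proof. This is the only result for which we estimate the consensus error separately.

### A. Related Works

The usual analysis has two parts: a descent inequality containing a disagreement term, and a bound on that term accumulated over time. Ram, Nedić and Veeravalli [3] combine a descent lemma with a matrix-product estimate, a disagreement lemma and a convolution lemma. Lobel and Ozdaglar [2] supply the product estimate for random networks.

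For a fixed weight matrix, its second singular value gives a shorter disagreement bound. Olshevsky [4, Lemma 6] and Wu et al. [5, Lemmas 3.1 and 3.4] take this route, on the way to network-independent and last-iterate rates respectively. Both still unroll a disagreement recursion and impose regularity conditions on the stepsizes. Such spectral bounds can be sharper than ours on well-connected graphs.

Our ingredients have earlier sources. The potential function is the one in [3] and [5]. Its decrease under averaging is a known sum of squares, used for consensus by Nedić and Liu [6] and, for random matrices, by Touri and Nedić [7]. The closest work in method is Nedić's monograph [8]. As we recall it, that work keeps this sum of squares to offset disagreement in the projected subgradient method on deterministic graphs. We recall a similar absorption of a linear error in the random projection methods of [9]. We do not claim the absorption idea as new.

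What we add is the first-moment estimate (13). It compares the disagreement before computation directly with the gain from the following communication, using only the triangle inequality. It requires neither a network average nor independence between the weights and the updates.

### B. Notation

The norm $\|\cdot\|$ is Euclidean, and $\pi_\chi$ is the projection onto $\chi$. We fix a minimizer $x^*$ and put $f^*=f(x^*)$. For a network state $x=(x_1,\dots,x_n)$, let

$$V(x)=\frac1n\sum_i\|x_i-x^*\|^2,\qquad \Delta(x)=\max_i f(x_i)-f^*,\qquad D(x)=\max_{i,j}\|x_i-x_j\|.$$

The initial state $x^0\in\chi^n$ is deterministic. Its mean and variance are $y^0=\frac1n\sum_i x_i^0$ and $\sigma^2=\frac1n\sum_i\|x_i^0-y^0\|^2$.

## II. Model and Basic Algorithm

Let $n\ge2$ and $p\in(0,1]$. The problem is

$$\min_{z\in\chi} f(z)=\frac1n\sum_{i=1}^n f_i(z),\tag{1}$$

where $\chi\subseteq\mathbb R^d$ is closed and convex, each $f_i$ is convex, and the minimum is attained. At any $z\in\chi$, Processor $i$ can sample a vector $\tilde g_i$ whose mean $g_i$ lies in $\partial f_i(z)$. We number the assumptions as in [1].

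**Assumption 1.** *All samples satisfy $\|\tilde g_i\|\le C$.*

**Assumption 2.** *Each $f_i$ has an $L$-Lipschitz gradient on $\chi$.*

**Assumption 3.** *For some $\mu>0$, we have $f_i(y)\ge f_i(z)+g^T(y-z)+\frac\mu2\|y-z\|^2$ for all $i$, all $y,z\in\chi$ and all $g\in\partial f_i(z)$.*

Without Assumption 3, we use its inequality with $\mu=0$. Under Assumptions 2 and 3 we take $\mu\le L$, which is automatic unless $\chi$ is a point. Assumption 1 gives $\|g_i\|\le C$, so each $f_i$ is $C$-Lipschitz on $\chi$.

A *round* with stepsize $\eta$ and random weight matrix $A=(a_{ij})$ takes $x\in\chi^n$ to $x^+\in\chi^n$ by a computation followed by a communication:

$$u_i=\pi_\chi\{x_i-\eta h_i\},\qquad x_i^+=\sum_j a_{ij}u_j.\tag{2}$$

With probability $p$, Processor $i$ is active and $h_i$ is a fresh sample $\tilde g_i$ at $x_i$. Otherwise $h_i=0$. The activations, sampling noise and weights of a round are independent of the past. Since projection is nonexpansive, given $x$ we have

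$$\mathbb E h_i=pg_i,\qquad \mathbb E\|h_i\|^2\le pC^2,\qquad \mathbb E\|u_i-x_i\|\le p\eta C.\tag{3}$$

**Algorithm 1 (PUSSD [1]).** Fix stepsizes $\eta_k>0$. Set $x^1=A(1)x^0$. For $k\ge1$, obtain $x^{k+1}$ from $x^k$ by a round with stepsize $\eta_k$ and matrix $A(k+1)$. Processor $i$ returns its last iterate or one of

$$v_i^K=\frac{\sum_{k=1}^K\eta_kx_i^k}{\sum_{k=1}^K\eta_k},\qquad z_i^K=\frac{2}{K(K+1)}\sum_{k=1}^K kx_i^k.$$

## III. Convergence Results for PUSSD

Write $\bar A=\mathbb E A(k)$. The *mean graph* has an edge $(j,i)$ whenever $\bar A_{ij}>0$.

**Assumption 4.** *The matrices $A(k)$ are i.i.d. and doubly stochastic, and the mean graph is strongly connected. For some $\gamma>0$, every diagonal entry of $A(k)$ is at least $\gamma$ almost surely, and $\bar A_{ij}\ge2\gamma$ on every edge of the mean graph.*

In particular $\gamma\le\frac12$. A round increases $\max_i\|x_i-x^*\|$ by at most $\eta C$, so all expectations below are finite.

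Our bounds involve one constant,

$$G^2=\Big(1+\frac{n^2p}{2\gamma^3}\Big)C^2.$$

The bounds of [1] involve

$$B=\Big(3+\frac{2}{\gamma^{2(n-1)}}\Big)e^{-\gamma^{4(n-1)}/2},\qquad \theta=\exp\Big(-\frac{\gamma^{4(n-1)}}{4(n-1)}\Big),$$

through the combinations

$$c=\frac{2(1-p+np+\frac12n)}{n},\qquad H=\frac{npB}{1-\theta}.$$

Since $B\ge5e^{-1/2}>3$ and $1-\theta\le\frac{\gamma^{4(n-1)}}{4(n-1)}\le\frac{\gamma^3}{2n}$, we have $H\ge6n^2p/\gamma^3$. Hence

$$G^2+2npC^2\le(1+H)C^2,\qquad c\ge1+2p.\tag{4}$$

The following is the main theorem. Parts (a) and (b) are the two assertions of [1, Theorem 1].

**Theorem 1.** *Under Assumptions 1 and 4, for every initial state, all positive stepsizes and all $K\ge1$, Algorithm 1 satisfies*

$$\mathbb E\big[\max_i f(v_i^K)\big]-f^*\le\frac{\|y^0-x^*\|^2+\sigma^2+pG^2\sum_{k=1}^K\eta_k^2}{2p\sum_{k=1}^K\eta_k}.\tag{5}$$

*In particular, the following hold for every $i$.*

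*(a) If $\eta_k=1/\sqrt K$ and $C$ is taken large enough that $\sigma\le pC$, then*

$$\mathbb Ef(v_i^K)-f^*\le\frac1{\sqrt K}\Big(\frac{\|y^0-x^*\|^2}{2p}+\frac{2(1-p+np+\frac12n)C^2}{n}+\frac{8npBC^2}{1-\theta}\Big).\tag{6}$$

*(b) If $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^2<\infty$, then $\mathbb Ef(v_i^K)\to f^*$.*

*Proof.* Given in Appendix A. □

**Remark 1.** The condition on $C$ in (a) loses nothing relative to [1]. The proof there enlarges $C$ until $\max_j\|x_j^0\|\le pC$ (after its equation (33)), and this implies $\sigma\le pC$.

Some such convention is necessary. Take $n=2$, $\chi=\mathbb R$, $f_1=f_2=|\cdot|$, $C=1$, $\gamma=\frac18$, and fixed weights $\frac34$ on the diagonal and $\frac14$ off it. For $x^0=(M,-M)$ and $K=1$, the left side of (6) is $M/2$, while the right side does not depend on $M$. Bound (5) needs no convention.

Strong convexity gives a faster rate. The last expression in (7) is the bound of [1, Theorem 2].

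**Theorem 2.** *Under Assumptions 1, 3 and 4, for every initial state, Algorithm 1 with $\eta_k=\frac{2}{\mu p(k+1)}$ satisfies*

$$\mathbb E\big[\max_i f(z_i^K)\big]-f^*\le\frac{2G^2}{\mu p(K+1)}\le\frac{C^2}{K+1}\Big(\frac{4c+16H}{\mu p}+\frac{8H}{K}\Big).\tag{7}$$

*Proof.* Given in Appendix B. □

The last result is [1, Theorem 3]. Its original proof uses the convention of Remark 1 and the equality $\nabla f(x^*)=0$, which is not automatic under constraints. We state both as hypotheses and make no claim when $\nabla f(x^*)\ne0$.

**Theorem 3.** *Let Assumptions 1–4 hold, with $\sigma\le pC$ and $\nabla f(x^*)=0$. Fix $\eta_k=\eta\in(\frac{L-\mu}{p\mu L},\frac1{p\mu})$, and put*

$$\rho=\frac L\mu-pL\eta,\qquad R=\frac{pLC^2\big(c\eta^2+3H(\eta^2+\eta)\big)}{1-\rho}.$$

*Then, for every $i$ and $K\ge1$, Algorithm 1 satisfies*

$$\mathbb Ef(x_i^{K+1})-f^*\le\rho^K\big(f(y^0)-f^*-R\big)+R+\eta HC^2+npC^2B\theta^{K-1}.\tag{8}$$

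*Proof.* Given in Appendix C. □

## IV. PUSSD with Less Communication Overhead

The second algorithm of [1] uses a link only when one of its endpoints is active.

**Algorithm 2 [1].** For $k\ge1$, obtain $x^k$ from $x^{k-1}$ by a round with stepsize $\eta_k$ and matrix $A(k)$. The matrix depends on the active set of that round and satisfies Assumption 4. The outputs are as in Algorithm 1.

Lemma 1 in Appendix A allows any dependence between the weights and the activations within a round. Only the shift of the time index needs attention.

**Theorem 4.** *Theorems 1–3 hold for Algorithm 2 with $G^2$ replaced by $G^2+2npC^2$. In particular, (6), the last bound in (7), and (8) are unchanged.*

*Proof.* By convexity and Lipschitz continuity,

$$\Delta(x^+)\le\Delta(u)\le\Delta(x)+C\sum_i\|u_i-x_i\|.$$

Thus $\Delta(x)\ge\mathbb E\Delta(x^+)-np\eta C^2$ by (3). Substituting this into Lemma 1 gives recursion (14) with the enlarged $G^2$, where now $V_k=\mathbb EV(x^{k-1})$ and still $\Delta_k=\mathbb E\Delta(x^k)$. Theorems 1 and 2 use only this recursion, the bound $V_1\le V(x^0)$, and (4). Appendix C treats both algorithms together. □

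## V. Conclusion

A round of PUSSD obeys the centralized subgradient inequality, with $C^2$ replaced by $G^2$ and the progress and error terms scaled by $p$. The convex and strongly convex guarantees of [1] then follow by telescoping, without estimating how fast the network reaches consensus. We have not tried to optimize the dependence of $G$ on $n$ and $\gamma$.

## Appendix A: Proof of Theorem 1

**Lemma 1.** *Under Assumptions 1 and 4, a round started at any fixed $x\in\chi^n$ satisfies*

$$\mathbb EV(x^+)\le(1-p\mu\eta)V(x)-2p\eta\,\Delta(x)+p\eta^2G^2.\tag{9}$$

*Proof.* Put $D=D(x)$ and $\delta=\frac1n\mathbb E\sum_{i,j}a_{ij}\|u_i-u_j\|$.

*Computation.* By nonexpansiveness of the projection, (3), and the subgradient inequality,

$$\mathbb E\|u_i-x^*\|^2\le\mathbb E\|x_i-\eta h_i-x^*\|^2\le(1-p\mu\eta)\|x_i-x^*\|^2-2p\eta\big(f_i(x_i)-f_i(x^*)\big)+p\eta^2C^2.$$

Choose $m$ to maximize $f(x_m)$, use $f_i(x_i)\ge f_i(x_m)-CD$, and average over $i$:

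$$\mathbb EV(u)\le(1-p\mu\eta)V(x)-2p\eta\,\Delta(x)+p\eta^2C^2+2p\eta CD.\tag{10}$$

*Communication.* Row $i$ of $A$ sums to one, so expanding the squares gives the equality in

$$\sum_ja_{ij}\|u_j-x^*\|^2-\|x_i^+-x^*\|^2=\sum_{j<l}a_{ij}a_{il}\|u_j-u_l\|^2\ge\gamma\sum_ja_{ij}\|u_i-u_j\|^2.\tag{11}$$

The inequality keeps only the pairs containing $i$ and uses $a_{ii}\ge\gamma$. Average over $i$ and take expectations. The columns of $A$ sum to one, and the numbers $a_{ij}/n$ form a probability distribution on pairs, so Jensen's inequality gives

$$\mathbb EV(x^+)\le\mathbb EV(u)-\gamma\delta^2.\tag{12}$$

*Connectivity.* Join two processors whose values are at distance $D$ by a simple path in the mean graph. Each edge has mean weight at least $2\gamma$, so

$$2\gamma D\le\sum_{i,j}\bar A_{ij}\|x_i-x_j\|=\mathbb E\sum_{i,j}a_{ij}\|x_i-x_j\|\le n(\delta+2p\eta C).\tag{13}$$

The last step uses $\|x_i-x_j\|\le\|u_i-u_j\|+\|u_i-x_i\|+\|u_j-x_j\|$, the unit row and column sums of $A$, and (3).

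Finally, (13) and the inequality $b\delta-\gamma\delta^2\le b^2/(4\gamma)$, with $b=np\eta C/\gamma$, give

$$2p\eta CD-\gamma\delta^2\le p^2\eta^2C^2\Big(\frac{n^2}{4\gamma^3}+\frac{2n}\gamma\Big)\le p^2\eta^2C^2\,\frac{n^2}{2\gamma^3},$$

since $n\ge2$ and $\gamma\le\frac12$. Adding (10) and (12) now proves (9). □

Let $V_k=\mathbb EV(x^k)$ and $\Delta_k=\mathbb E\Delta(x^k)$. Lemma 1, applied conditionally on the past, gives

$$2p\eta_k\Delta_k\le(1-p\mu\eta_k)V_k-V_{k+1}+p\eta_k^2G^2.\tag{14}$$

Averaging does not increase $V$, by (11). Hence $V_1\le V(x^0)=\|y^0-x^*\|^2+\sigma^2$. Sum (14) over $k\le K$ with $\mu=0$. By convexity, $\max_if(v_i^K)-f^*\le\sum_k\eta_k\Delta(x^k)/\sum_k\eta_k$, and (5) follows.

Part (b) is immediate from (5) and $f(v_i^K)\ge f^*$. In part (a), $\sum_k\eta_k=\sqrt K$ and $\sum_k\eta_k^2=1$, and (4) gives

$$\frac{\sigma^2}{2p}+\frac{G^2}2\le\frac{p+1+H}{2}\,C^2\le(c+8H)C^2.$$

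Thus (5) implies (6). ∎

## Appendix B: Proof of Theorem 2

We use the standard weighting of [10]. For the given stepsizes, $1-p\mu\eta_k=\frac{k-1}{k+1}$. Multiplying (14) by $\mu k(k+1)/4$ gives

$$k\Delta_k\le\frac\mu4\big((k-1)kV_k-k(k+1)V_{k+1}\big)+\frac{G^2}{\mu p}.$$

Therefore $\sum_{k\le K}k\Delta_k\le KG^2/(\mu p)$. Convexity gives the first inequality in (7), and (4) gives the second. ∎

## Appendix C: Proof of Theorem 3

This argument has the usual two-part form, with the mixing estimate taken from Appendix A. Write $\bar x=\frac1n\sum_ix_i$ and $s(x)=(\sum_i\|x_i-\bar x\|^2)^{1/2}$. Then $s$ is a seminorm, and

$$D(x)\le2s(x),\qquad s(x)^2\le nD(x)^2,\qquad s(Ax)\le s(x)\le\sum_i\|x_i\|.$$

Let $w^t$ be the state after $t$ rounds, so that $w^t=x^{t+1}$ in Algorithm 1 and $w^t=x^t$ in Algorithm 2. In both cases $\bar w^0=y^0$ and $s(w^0)\le\sqrt n\,\sigma\le npC$.

*Disagreement.* Inequality (12) holds with any fixed point in place of $x^*$. Apply it and (13) with $\eta=0$ and center $\bar x$, which is also the mean of $Ax$:

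$$\mathbb Es(Ax)^2\le s(x)^2-\frac{4\gamma^3}{n}D(x)^2\le\Big(1-\frac{4\gamma^3}{n^2}\Big)s(x)^2\le\theta^2s(x)^2.$$

The last step holds because

$$1-\theta^2\le\frac{\gamma^{4(n-1)}}{2(n-1)}\le\frac{\gamma^3\,2^{1-n}}{n}\le\frac{\gamma^3}{n^2}.$$

Put $e=u-x$. Since $x^+=Ax+Ae$, Jensen's inequality and (3) give $\mathbb Es(x^+)\le\theta s(x)+np\eta C$. Iterating and using $B>3$,

$$\mathbb Es(w^t)\le npC\Big(\theta^t+\frac\eta{1-\theta}\Big)\le\frac{HC(1+\eta)}3.\tag{15}$$

*The mean.* The mean of $x^+$ is the average of the points $\bar x+e_i$. Convexity of the squared norm gives

$$\|\bar x^+-x^*\|^2-\|\bar x-x^*\|^2\le V(u)-V(x)+\frac2n\sum_ie_i^T(\bar x-x_i).$$

By (3), the last term has expectation at most $2p\eta CD(x)$. Put $q=1-p\mu\eta$ and $Y_t=\mathbb E\|\bar w^t-x^*\|^2$. Using (10), $\Delta(x)\ge0$, $V(x)\ge\|\bar x-x^*\|^2$ and (15), we obtain

$$Y_{t+1}\le qY_t+p\eta^2C^2+8p\eta C\,\mathbb Es(w^t)\le qY_t+\frac{(1-\rho)R}{L}.$$

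Here $0<q\le\rho=Lq/\mu<1$. Strong convexity and $\nabla f(x^*)=0$ give $\frac\mu2Y_0\le f(y^0)-f^*$. For $t\in\{K,K+1\}$ we have $\frac L\mu q^t\le\rho^K$ and $\sum_{r=0}^{t-1}q^r\le2\sum_{r=0}^{K-1}\rho^r$. Consequently

$$\frac L2Y_t\le\rho^K\big(f(y^0)-f^*\big)+(1-\rho^K)R.$$

Smoothness, $\nabla f(x^*)=0$ and Lipschitz continuity give

$$f(w_i^t)-f^*\le\frac L2\|\bar w^t-x^*\|^2+Cs(w^t).$$

Take expectations and apply the first inequality of (15). This proves (8), with $t=K$ for Algorithm 1 and $t=K+1$ for Algorithm 2. ∎
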